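# Which Discrepancies Can Distill MCMC? A Characterization for Convex Student Families

Claude

*Autonomous unpublished manuscript*

## Abstract

MCMC distillation trains a one-step sampler by repeatedly fitting it to its own output after a few Markov transitions. Existing guarantees assume that the student can follow each update almost exactly. We determine which discrepancies give convergence when the student is confined to a convex family containing the target and the population loss is minimized exactly. For discrepancies convex in the student and atomless laws with bounded density ratios, convergence holds for every Doeblin teacher if and only if fitting never increases the KL divergence from any member of the family. A differentiable $f$-divergence qualifies exactly when $1-1/z\le f'(z)\le\log z$ after normalization. Wasserstein, sliced Wasserstein, Matérn and Riesz MMD, and Sinkhorn fitting with linear or quadratic cost can all fail, even with a rapidly mixing Langevin teacher of any prescribed duration. Matérn MMD can fail for a standard Gaussian target. Under a contraction assumption on the teacher, we also prove oracle inequalities for misspecified families, including one for a finite-mixture algorithm that uses one teacher sample per round.

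## 1 Introduction

A Markov chain can improve a sample without knowing the normalizing constant of its target $\pi$. MCMC distillation tries to store these improvements in a generator, so that later sampling needs no chain. Given a family $\mathcal M$ of student laws, a teacher kernel $T$ and a discrepancy $D$, it iterates

$$\mu_{n+1}\in\arg\min_{\mu\in\mathcal M}D(\mu,\mu_nT).\tag{1}$$

Li et al. (2017) introduced this scheme with KL and adversarial losses. They suggested that the analysis of temporal-difference learning by Tsitsiklis & Van Roy (1997) could be borrowed to prove convergence when $\mathcal M$ is linear or convex.

Recent work replaces these losses by transport and kernel discrepancies, which need neither densities nor a discriminator. Pauline et al. (2026) prove convergence of an idealized version whose Wasserstein steps are taken without restricting the student. Anonymous (2027), the starting point of this paper, proves weak convergence for several such discrepancies when the residual $\varepsilon_n=D(\mu_{n+1},\mu_nT_n)$ is $o(h_n)$, where $h_n$ is the teacher's step size. A fixed family usually cannot meet this condition, because the teacher leaves the family at a nonzero speed. These results leave open whether the best available fit leads to the target, even when the target belongs to the family.

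We show that the answer depends on the discrepancy. Our contributions are the following.

- **An exact criterion.** For convex families of atomless laws with bounded density ratios, we characterize the convex discrepancies that converge with every Doeblin teacher (Theorem 4.2). When the discrepancy has a critic, that critic must dominate a positive multiple of the teacher–student log density ratio. The proof identifies the convex hull of all targets compatible with one observed transition.
- **Failure of transport and kernel fitting.** For every convex, definite, weakly continuous discrepancy and every Langevin duration $t$, we construct a target with an absolute log-Sobolev constant and a two-component mixture family containing it. Runs started outside a prescribed small neighborhood of the target move to the ends of the family (Theorem 5.2). For Matérn MMD we give a Gaussian example in which even a run started at the target leaves it (Theorem 5.3).
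- **Guarantees without residual conditions.** If the teacher contracts $\mathrm{KL}(\pi\|\cdot)$ on a convex family by a factor $1-\beta$, likelihood fitting reaches the best error in the family up to a factor $1/\beta$. For finite mixtures, a single-sample algorithm attains the same bound up to a vanishing statistical term (Section 6).

Several ideas have precedents. The projection inequalities for the two KL divergences are due to Csiszár (1975) and Csiszár & Tusnády (1984). Boyen & Koller (1998) combined KL contraction with an assumed projection error in approximate filtering. Our counterexamples play the role of Baird's (1995) example in reinforcement learning. Our convex hull theorem reduces Blackwell's (1953) family of inequalities to a single relative-entropy inequality. Müller (2018) obtained a different reduction of this kind using correlated catalysts. To our knowledge, the characterization, the convex hull theorem and the Langevin counterexamples are new.

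## 2 Background

**Markov kernels.** We write $\mu(f)=\int f\,d\mu$ and $\mu T=\int T(x,\cdot)\,\mu(dx)$. A *teacher* for $\pi$ is a kernel with $\pi T=\pi$. It is *$\beta$-Doeblin* if $T(x,\cdot)\ge\beta\pi$ for all $x$, and *Doeblin* if this holds for some $\beta>0$. In that case $T=\beta\pi+(1-\beta)S$ with $\pi S=\pi$. Convexity and data processing give

$$\mathrm{KL}(\pi\|\mu T)\le(1-\beta)\,\mathrm{KL}(\pi\|\mu).\tag{2}$$

**Langevin dynamics.** For $\pi\propto e^{-U}$ with $\nabla U$ Lipschitz, $P_t$ denotes the transition kernel of $dX_t=-\nabla U(X_t)\,dt+\sqrt2\,dB_t$. One step of the unadjusted Langevin algorithm (ULA) maps $x$ to $x-h\nabla U(x)+\sqrt{2h}\,\xi$, with $\xi$ standard Gaussian. The spectral gap is the largest $\lambda$ with $\lambda\mathrm{Var}_\pi(g)\le\pi(|\nabla g|^2)$ for all $g$. The log-Sobolev inequality (LSI) with constant $c$ is $\mathrm{Ent}_\pi(g^2)\le(2/c)\,\pi(|\nabla g|^2)$.

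## 3 Setting

A *run* is a sequence satisfying (1) with $\mu_0\in\mathcal M$ and any choice among minimizers. Replacing $D$ by a strictly increasing function of $D$ does not change the runs.

**Student families.** We take $\mathcal M$ to be convex under mixing, and write $[\mu,\rho]$ for the segment of mixtures of two laws. Mixtures of generators are still one-step samplers: draw a component and evaluate it once. Some restriction on $\mathcal M$ is unavoidable. On the family $\{\mu,\pi\}$, with teacher $\beta\pi+(1-\beta)I$ and small $\beta$, any discrepancy that separates laws and is continuous along segments keeps the student at $\mu$.

**Admissible discrepancies.** Fix an atomless probability measure $\lambda_0$ on $\mathbb R^d$. Let $\mathcal P$ consist of the laws whose density with respect to $\lambda_0$ is bounded above and away from zero. The bounds may depend on the law. A teacher for $\pi\in\mathcal P$ maps $\mathcal P$ into itself.

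We call $D$ *admissible* if, for every $\pi\in\mathcal P$, every Doeblin teacher for $\pi$ and every convex $\mathcal M\subset\mathcal P$ containing $\pi$, all runs converge weakly to $\pi$.

**Critics.** A bounded function $a$ is the *critic* of $D$ at $(\mu,\nu)$ if

$$\frac{d}{ds}\Big|_{s=0^+}D\big((1-s)\mu+s\rho,\nu\big)=-\rho(a)\qquad\text{for all }\rho\in\mathcal P.$$

Thus $\mu(a)=0$, and the loss asks the student to add mass where $a$ is large. For squared MMD, $a$ is twice the centered witness function. For $D_f(\mu,\nu)=\int f(d\mu/d\nu)\,d\nu$, it is $-f'(d\mu/d\nu)$ centered under $\mu$.

## 4 Characterization of Admissible Discrepancies

### 4.1 A necessary and sufficient condition

We need no continuity or differentiability.

**Assumption 4.1.** The map $D:\mathcal P\times\mathcal P\to\mathbb R$ is convex in its first argument.

**Theorem 4.2 (Characterization).** *Under Assumption 4.1, the following are equivalent.*

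1. *$D$ is admissible.*
2. *If $\mu,\nu,\rho\in\mathcal P$ and $\mathrm{KL}(\rho\|\nu)<\mathrm{KL}(\rho\|\mu)$, then $\mu$ does not minimize $D(\cdot,\nu)$ on $[\mu,\rho]$.*
3. *If $\nu\in\mathcal P$ and $\mu$ minimizes $D(\cdot,\nu)$ on a convex $\mathcal M\subset\mathcal P$, then $\mathrm{KL}(\rho\|\mu)\le\mathrm{KL}(\rho\|\nu)$ for all $\rho\in\mathcal M$.*
4. *Every run with a $\beta$-Doeblin teacher on a convex $\mathcal M\subset\mathcal P$ containing $\pi$ satisfies*
$$\mathrm{KL}(\pi\|\mu_n)\le(1-\beta)^n\,\mathrm{KL}(\pi\|\mu_0).$$

*If these conditions fail, there are $\mu\ne\pi$ in $\mathcal P$ and a Doeblin teacher for $\pi$ such that $\mu_n\equiv\mu$ is a run on $[\mu,\pi]$.*

A discrepancy therefore either preserves the rate (2) on every such family, or has a wrong fixed point on a family with one trainable weight. The proof is in Appendix A.2.

Admissibility does not mention the KL divergence. It enters through the following result, proved in Appendix A.1.

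**Theorem 4.3 (Targets compatible with one transition).** *Let $\mu\neq\nu$ belong to $\mathcal P$. Let $\Pi(\mu,\nu)$ be the set of $\pi\in\mathcal P$ that have a Doeblin teacher $T$ with $\mu T=\nu$. The set of finite convex combinations of its elements is*

$$\operatorname{conv}\Pi(\mu,\nu)=\big\{\rho\in\mathcal P:\mathrm{KL}(\rho\|\nu)<\mathrm{KL}(\rho\|\mu)\big\}.\tag{3}$$

The loss sees only $\mu$ and $\nu$, so it must decrease toward every compatible target. By convexity it then decreases toward the whole half-space (3).

### 4.2 Critics and $f$-divergences

Write $r=d\nu/d\mu$ for the teacher–student density ratio.

**Corollary 4.4.**

1. *Suppose Assumption 4.1 holds and $D$ has a critic at every pair. Then $D$ is admissible if and only if, for each pair $\mu\ne\nu$, there is $c>0$ with $a\ge c\log r$ almost everywhere. In that case $\|a/c-\log r\|_{L^1(\mu)}=\mathrm{KL}(\mu\|\nu)$.*
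2. *Let $f$ be convex and differentiable on $(0,\infty)$, normalized by $f'(1)=0$. Then $D_f$ is admissible if and only if there is $c>0$ with*
$$1-\frac1z\le\frac{f'(z)}c\le\log z\qquad\text{for all }z>0.\tag{4}$$

When $r$ is uniformly close to one, $\mathrm{KL}(\mu\|\nu)$ is of second order in $r-1$. An admissible critic thus recovers the density ratio to first order. The two bounds in (4) are attained by the two KL divergences.

**Table 1:** Applications of (4), with $f$ scaled so that $f''(1)=1$.

| Loss | $f'(z)$ | Admissible |
|---|---|---|
| Likelihood, $\mathrm{KL}(\nu\Vert\mu)$ | $1-1/z$ | yes |
| Jensen–Shannon (minimax GAN) | $2\log\frac{2z}{1+z}$ | yes |
| Squared Hellinger | $2(1-z^{-1/2})$ | yes |
| $\mathrm{KL}(\mu\Vert\nu)$ | $\log z$ | yes |
| $\chi^2(\mu\Vert\nu)$ | $z-1$ | no |
| $\chi^2(\nu\Vert\mu)$ | $(1-z^{-2})/2$ | no |
| Non-saturating GAN | $2\log\frac{1+z}2$ | no |

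The GAN rows describe the generator updates of Goodfellow et al. (2014) with an optimal discriminator.

The teachers in Theorem 4.3 need not be reversible. Reversible teachers already force the same first-order conclusion.

**Proposition 4.5.** *Suppose Assumption 4.1 holds and the convergence required for admissibility holds for all reversible Doeblin teachers. At every pair $\mu\ne\nu$ with a critic, there is $c>0$ such that*
$$a\ge c\,(1-1/r),\qquad\|a/c-\log r\|_{L^1(\mu)}\le2\chi^2(\mu\|\nu).$$

Both results are proved in Appendix A.3.

## 5 Counterexamples for Langevin Kernels

We now show that transport and kernel losses can fail with the Langevin teachers for which they were proposed.

**Assumption 5.1.** The discrepancy $D$ is finite on pairs of laws with all moments finite, and has the following properties.

1. If $\mu_m\to\mu$ and $\nu_m\to\nu$ in $W_p$ for every $p<\infty$, then $D(\mu_m,\nu_m)\to D(\mu,\nu)$.
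2. On compactly supported laws, $D$ is nonnegative, vanishes exactly when its arguments agree, and is convex in its first argument.

These properties are standard for $W_p^p$, $\mathrm{SW}_p^p$, and squared Matérn or Riesz MMD. For the Sinkhorn divergence with fixed regularization and cost $|x-y|$ or $|x-y|^2$, the first follows from Eckstein & Nutz (2022, Theorem 3.7) and the second from Feydy et al. (2019, Theorem 1).

**Theorem 5.2 (Repulsion from the target).** *There is an absolute constant $c>0$ with the following property. Let $D$ satisfy Assumption 5.1 on $\mathbb R^d$, let $t>0$ and let $0<\delta\le1/2$. There is a target $\pi\propto e^{-U}$ with LSI constant $c$ and spectral gap at least $1/2$, where $U$ is smooth and each derivative of order at least two is bounded. There is also a family*
$$\mathcal M=\{\mu^\theta=(1+\theta u/2)\,\pi:\ |\theta|\le1\},\qquad|u|\le1,\quad\pi(u)=0,$$
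*for which the following hold. The kernel $T$ may be $P_t$, or $J$ ULA steps of size $t/J$ for any sufficiently large $J$.*

1. *Every run $\mu_n=\mu^{\theta_n}$ with $|\theta_0|\ge\delta$ satisfies, for all large $n$,*
$$|\theta_n|\ge1-\delta,\qquad|\mathbb E_{\mu_n}X_1-\mathbb E_\pi X_1|\ge c\,e^{-t}.$$
2. *Every $\mu\in\mathcal M$ satisfies $|\mathbb E_{\mu T}X_1-\mathbb E_\pi X_1|\le e^{-t}$.*
3. *If $D$ is convex in its first argument on its whole domain, then at any $\theta$ with $\delta\le|\theta|\le1$, every move toward $0$ increases the loss $D(\cdot,\mu^\theta T)$.*

By the first two items, infinitely many rounds improve the error in the mean by at most a constant factor over one teacher call. By the third, population gradient steps also point the wrong way. On the same instance with teacher $P_t$, every admissible $f$-divergence gives $\mathrm{KL}(\pi\|\mu_n)\le e^{-2nt/3}\,\mathrm{KL}(\pi\|\mu_0)$, by Theorem 4.2(3) and Proposition 6.2 below.

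The potential in Theorem 5.2 oscillates on a fine scale, and its derivative bounds depend on $D$, $t$ and $\delta$. For integrable kernels, which include the Matérn and Laplace kernels, no oscillation is needed.

**Theorem 5.3 (Gaussian target).** *Let $\pi=\mathcal N(0,I_d)$. Let $D$ be the MMD of a continuous positive definite kernel $k(x-y)$ with $k\in L^1$ and $\int k>0$. For every $\delta>0$, there are $\bar h>0$ and a smooth compactly supported density $\rho$ with $\|\rho-\pi\|_{\mathrm{TV}}\ge1-\delta$ such that the following holds. If round $n$ uses one ULA step of size $h_n\in(0,\bar h]$ and $\sum_nh_n=\infty$, then every run on $[\pi,\rho]$ has $\mu_n=\rho$ for all large $n$.*

This includes the run started at $\pi$. With a Matérn kernel and $h_n\to0$, the example meets every hypothesis of Theorem 4.6 of Anonymous (2027) except $\varepsilon_n=o(h_n)$. Exact optimization over a family containing the target therefore cannot replace that condition. The two theorems are proved in Appendices A.4 and A.5.

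## 6 Guarantees Without Residual Conditions

We now drop the restriction to $\mathcal P$ and allow $\pi\notin\mathcal M$. Throughout this section, $T$ is a teacher for $\pi$, the family $\mathcal M$ is convex, and $\pi$ and all students have positive Lebesgue densities. For ULA with a fixed step size, $\pi$ denotes the invariant law of the discretized chain, assumed to exist.

**Assumption 6.1.** Inequality (2) holds for some $\beta\in(0,1]$ and all $\mu\in\mathcal M$.

**Proposition 6.2.** *Besides Doeblin teachers, Assumption 6.1 holds in the following cases.*

1. *$T=P_t$, the spectral gap is at least $\lambda>0$, and all students satisfy $\mu\le M\pi$. One may take $\beta=1-e^{-2\lambda t/M}$.*
2. *$T$ has norm $\varrho<1$ on mean-zero functions in $L^2(\pi)$, and all students satisfy $\pi/M\le\mu\le M\pi$. One may take $\beta=(1-\varrho^2)/(2M^3)$.*

**Theorem 6.3 (Oracle inequality).** *Consider a run with likelihood or Jensen–Shannon fitting, with finite minimal losses and $\mathrm{KL}(\pi\|\mu_0)<\infty$. In the two cases respectively, set*
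$$\mathcal E=\inf_{\rho\in\mathcal M}\mathrm{KL}(\pi\|\rho),\qquad\mathcal E=(\log4)\inf_{\rho\in\mathcal M}\big(\|d\pi/d\rho\|_\infty-1\big).$$

1. *Under Assumption 6.1, $\mathrm{KL}(\pi\|\mu_n)\le(1-\beta)^n\,\mathrm{KL}(\pi\|\mu_0)+\mathcal E/\beta$.*
2. *Without Assumption 6.1, suppose that $\mathcal M$ is tight and contains $\pi$, and that $T$ has a positive continuous transition density. Then $\mu_n\to\pi$ in total variation.*

The first item is the analogue of the Tsitsiklis–Van Roy bound. The second applies to a single ULA step of constant size.

For finite mixtures, exact minimization is unnecessary. Let $\kappa_1,\dots,\kappa_m$ be one-step samplers with computable densities, and let $\mathcal M$ consist of the mixtures $\mu_w=\sum_iw_i\kappa_i$. Algorithm 1 takes one stochastic mirror step on the log-likelihood per round. It uses the log-barrier regularizer of online learning (Foster et al., 2016).

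> **Algorithm 1** Single-sample likelihood distillation
>
> **Require:** components $\kappa_1,\dots,\kappa_m$, teacher $T$, rounds $N$, rate $\eta\in(0,1/2]$.
>
> Set $w^0=(1/m,\dots,1/m)$. For $n=0,\dots,N-1$:
> 1. Draw $X\sim\mu_{w^n}$ and $Y\sim T(X,\cdot)$.
> 2. Set $g_i^n=\kappa_i(Y)/\mu_{w^n}(Y)$.
> 3. Set $1/w_i^{n+1}=1/w_i^n-\eta g_i^n+\ell$, with $\ell\ge0$ chosen so that $\sum_iw_i^{n+1}=1$.
>
> **Return** $\widehat\mu=N^{-1}\sum_{n<N}\mu_{w^n}$.

**Theorem 6.4.** *Suppose Assumption 6.1 holds, $N\ge\max\{2,4m\log N\}$ and $\eta=\sqrt{m\log N/N}$. Then*
$$\mathbb E\,\mathrm{KL}(\pi\|\widehat\mu)\le\frac1\beta\left(\inf_w\mathrm{KL}(\pi\|\mu_w)+3\sqrt{\frac{m\log N}N}\right).$$

The proofs are in Appendices A.6 and A.7.

## 7 Conclusion

For convex families with bounded density ratios, a convex discrepancy distills every Doeblin teacher exactly when its projections preserve the teacher's progress in KL divergence. This confirms the suggestion of Li et al. (2017) for their likelihood and Jensen–Shannon losses. The same guarantee is false for transport and kernel losses, even with Langevin teachers.

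The negative results concern worst-case families at the population level. They do not rule out good performance with expressive networks. The positive results do not cover general nonconvex networks, and their rates can be slow when density ratios are large. We also leave open the exact admissible class for reversible teachers, for which Proposition 4.5 gives only a necessary condition.

## A Proofs

We use two classical results.

**Purification** (Dvoretzky et al., 1951). Let $\nu$ be atomless, let $\mathcal F\subset L^1(\nu)$ be finite, and let $q_1,\dots,q_N\ge0$ be measurable functions summing to one. There is a measurable partition $A_1,\dots,A_N$ with $\int_{A_i}f\,d\nu=\int q_if\,d\nu$ for all $i$ and $f\in\mathcal F$.

**Martingale coupling** (Strassen, 1965). Let $X,Y$ be integrable real random variables with equal means and $\mathbb E\min(X,y)\le\mathbb E\min(Y,y)$ for all $y\in\mathbb R$. Their laws have a coupling $(X',Y')$ with $\mathbb E[X'\mid Y']=Y'$.

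For laws in $\mathcal P$, we also use the identity
$$\mathrm{KL}(\rho\|\mu)-\mathrm{KL}(\rho\|\nu)=\rho(\log r).$$

### A.1 Proof of Theorem 4.3

If $\pi\in\Pi(\mu,\nu)$, then $\pi\ne\mu$, since otherwise $\nu=\mu T=\mu$. By (2), $\pi(\log r)>0$. This inequality is linear in $\pi$, which proves one inclusion.

For the converse, let $\rho\in\mathcal P$ satisfy $\rho(\log r)>0$. Put $z=d\mu/d\nu$ and $g=d\rho/d\nu$, choosing versions that are bounded above and away from zero everywhere. Choose $0<\delta<\inf g$ with $\int(g-\delta)\log z\,d\nu<0$. Then choose $M>\delta$ so large that

$$b:=\frac{g-\delta}{\log(M/\delta)}\le\delta\min(1,z).$$

Set $\sigma=-\int b\log z\,d\nu>0$. For measurable $\omega:\mathbb R^d\to[\delta,M]$, define

$$H_\omega(w)=\int\big[\min(zw,\omega)-\min(w,\omega)\big]\,d\nu,\qquad w\in[\delta,M].$$

This is a difference of two nondecreasing 1-Lipschitz functions of $w$, so it is 1-Lipschitz. Likewise, the integrand is 1-Lipschitz in the value of $\omega$. We will write $g$ as an average of densities $\omega$ with $H_\omega<0$, and then build a teacher for each $\omega\nu$.

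**A random density with mean $g$.** For $V$ uniform on $(0,1)$, let

$$W(x,V)=\min\{M,\max\{\delta,b(x)/V\}\}.$$

At fixed $x$, the tail $\mathbb P(W>s)$ equals $1$ for $s<\delta$, equals $b/s$ for $\delta\le s<M$, and vanishes for $s\ge M$. Hence $\mathbb EW=\delta+b\log(M/\delta)=g$. For $w\in[\delta,M]$,

$$\mathbb E\big[\min(zw,W)-\min(w,W)\big]=\int_w^{zw}\mathbb P(W>s)\,ds\le b\log z.\tag{5}$$

If $z\ge1$, the inequality holds because the tail is at most $b/s$ on $[\delta,\infty)$. If $z<1$, it holds because the tail is at least $b/s$ on $[z\delta,M)$, where we use $b\le z\delta$.

**Removing the randomness.** Take an integer $N\ge4M/\sigma$. Let $\omega_j(x)$ be the average of $W(x,\cdot)$ over $I_j=((j-1)/N,j/N)$. Then $N^{-1}\sum_j\omega_j=g$. Since $W(x,\cdot)$ is monotone with values in $[\delta,M]$,

$$\sum_j\int_{I_j}|W(x,v)-\omega_j(x)|\,dv\le M/N.$$

Integrating (5) therefore gives $N^{-1}\sum_jH_{\omega_j}\le-3\sigma/4$ on $[\delta,M]$.

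Let $F$ be a finite $\sigma/4$-net of $[\delta,M]$. Apply purification with $q_i=1/N$ to the functions

$$\omega_j,\qquad\min(zw,\omega_j)-\min(w,\omega_j),\qquad1\le j\le N,\quad w\in F.$$

With indices modulo $N$, define $\widetilde\omega_k=\sum_i\mathbf 1_{A_i}\omega_{i+k}$ and $\pi_k=\widetilde\omega_k\nu$. Each $\pi_k$ has mass $N^{-1}\sum_j\nu(\omega_j)=1$, so it belongs to $\mathcal P$. Also $N^{-1}\sum_k\pi_k=\rho$. On $F$ we have $H_{\widetilde\omega_k}=N^{-1}\sum_jH_{\omega_j}$. The Lipschitz property now gives

$$H_{\widetilde\omega_k}\le-\sigma/2\quad\text{on }[\delta,M].\tag{6}$$

**Constructing the teachers.** Fix $\pi=\pi_k$. Regard $X=d\mu/d\pi$ and $Y=d\nu/d\pi$ as random variables under $\pi$. Both have mean one, and $Y$ takes values in $I=[1/M,1/\delta]$. Since

$$H_{\widetilde\omega_k}(w)=w\,\mathbb E\big[\min(X,1/w)-\min(Y,1/w)\big],$$

inequality (6) gives $\mathbb E\min(X,y)\le\mathbb E\min(Y,y)-\sigma/(2M)$ for $y\in I$.

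Put $\epsilon=\sigma/(4M)$. Choose $\beta\in(0,1)$ so small that $Y_\beta=(Y-\beta)/(1-\beta)$ is positive and $\|Y_\beta-Y\|_\infty\le\epsilon$. The variable $Y_\beta$ has mean one. We claim that

$$\mathbb E\min(X,y)\le\mathbb E\min(Y_\beta,y)\qquad\text{for all }y\in\mathbb R.$$

Within distance $\epsilon$ of $I$, the left side minus the right is at most $-\sigma/(2M)+2\epsilon=0$. Below this neighborhood the right side equals $y$, and above it the right side equals $1$. Both values bound the left side, which proves the claim.

Take a martingale coupling $(X',Y')$ of the laws of $X$ and $Y_\beta$. Given this pair, draw independently

$$\xi\sim\pi(\cdot\mid X=X'),\qquad\zeta\sim\pi(\cdot\mid Y_\beta=Y').$$

Both points have law $\pi$, and $\mathbb E[X(\xi)\mid\zeta]=Y_\beta(\zeta)$. Let $S$ be the conditional law of $\zeta$ given $\xi$. Then $\pi S=\pi$ and

$$\mu S(A)=\mathbb E\big[X(\xi)\mathbf 1_A(\zeta)\big]=\int_AY_\beta\,d\pi.$$

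Thus $T=\beta\pi+(1-\beta)S$ is a Doeblin teacher with $\mu T=Y\pi=\nu$. Every $\pi_k$ belongs to $\Pi(\mu,\nu)$, and their average is $\rho$. ∎

### A.2 Proof of Theorem 4.2

Suppose item 2 fails at $\mu,\nu,\rho$. Then $\mu\ne\nu$, and Theorem 4.3 gives $\rho=N^{-1}\sum_k\pi_k$ with $\pi_k\in\Pi(\mu,\nu)$. Assume that $\mu$ minimizes $D(\cdot,\nu)$ on none of the segments $[\mu,\pi_k]$. By convexity, one sufficiently small $s>0$ then satisfies $D((1-s)\mu+s\pi_k,\nu)<D(\mu,\nu)$ for all $k$. Averaging and using convexity again gives

$$D((1-s)\mu+s\rho,\nu)<D(\mu,\nu),$$

which contradicts the minimality of $\mu$ on $[\mu,\rho]$.

Hence $\mu$ is a minimizer on some $[\mu,\pi_k]$. The corresponding teacher maps $\mu$ to $\nu$, so $\mu_n\equiv\mu\ne\pi_k$ is a run. This proves that item 1 implies item 2, and also proves the final assertion.

Item 2 implies item 3 because $[\mu,\rho]\subset\mathcal M$. Item 3 with $\rho=\pi$, together with (2), gives item 4. Item 4 implies item 1 by Pinsker's inequality. ∎

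### A.3 Proofs of Corollary 4.4 and Proposition 4.5

**Lemma A.1.** *Let $a,\ell$ be bounded, with $\mu(a)=0$ and $\mu(\ell>0)>0$. The implication $\rho(\ell)>0\Rightarrow\rho(a)>0$ holds for all $\rho\in\mathcal P$ if and only if $a\ge c\ell$ almost everywhere for some $c>0$.*

*Proof.* Sufficiency is immediate. For necessity, the convex set $\{(\rho(\ell),\rho(a)):\rho\in\mathcal P\}$ is disjoint from the cone $\{(x,y):x>0,\ y\le0\}$. Separating them gives $p,q\ge0$, not both zero, with $\rho(qa-p\ell)\ge0$ for all $\rho\in\mathcal P$. Hence $qa\ge p\ell$ almost everywhere. If $q=0$, then $\ell\le0$, which is excluded. If $p=0$, then $a\ge0$ and so $a=0$. This contradicts the implication for any $\rho$ with $\rho(\ell)>0$. ∎

**The critic criterion.** By convexity, $\mu$ fails to minimize $D(\cdot,\nu)$ on $[\mu,\rho]$ exactly when $\rho(a)>0$. Apply Theorem 4.2(2) and Lemma A.1 with $\ell=\log r$. The norm identity follows by integrating the nonnegative function $a/c-\log r$ against $\mu$.

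**The $f$-divergence criterion.** Let $\phi(x)=-f'(1/x)$. This function is nondecreasing, $\phi(1)=0$, and $a=\phi(r)-\mu(\phi(r))$. Condition (4) is equivalent to

$$c\log x\le\phi(x)\le c(x-1)\qquad\text{for all }x>0.\tag{7}$$

If (7) holds, then $\mu(\phi(r))\le0$, so $a\ge c\log r$.

Conversely, suppose $D_f$ is admissible and fix $0<x<1<y$. Take $\mu=\lambda_0$. Since $\mu$ is atomless, for small $s>0$ we can choose $\nu$ so that $r$ equals $x$ with probability $s(y-1)$, equals $y$ with probability $s(1-x)$, and equals $1$ otherwise. Put

$$e_s=\mu(\phi(r))=s\big[(y-1)\phi(x)+(1-x)\phi(y)\big].$$

On $\{r=1\}$, the critic criterion gives $e_s\le0$. On the other two sets it gives $(\phi(x)-e_s)/\log x\le(\phi(y)-e_s)/\log y$. Rearranging the first inequality and letting $s\to0$ in the second yields

$$\frac{\phi(y)}{y-1}\le\frac{\phi(x)}{x-1},\qquad\frac{\phi(x)}{\log x}\le\frac{\phi(y)}{\log y}.$$

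These hold for all $x<1<y$. There are therefore constants $c_1,c_2\ge0$ with $c_1\log x\le\phi(x)\le c_2(x-1)$ on $(0,\infty)$. Letting $x\to1$ from both sides shows $c_1=c_2$. The common value is positive, because otherwise the critic would vanish identically. This proves (7). ∎

**Reversible teachers.** Keep $z=1/r$, and let $\rho=g\nu\in\mathcal P$ satisfy $\rho(1-z)>0$. Choose $0<\delta<\inf g$ and $M>\sup g\ge1$, and put $q=(g-\delta)/(M-\delta)$. Purification gives a set $A$ with $\int_Af\,d\nu=\int qf\,d\nu$ for $f=1,z,a$. The law $\pi=(\delta+(M-\delta)\mathbf 1_A)\nu$ then satisfies

$$\pi(a)=\rho(a),\qquad\nu(A)-\mu(A)=\frac{\rho(1-z)}{M-\delta}>0,\qquad\pi(A)=M\nu(A)>\nu(A).$$

Let $S$ resample from $\pi$ conditioned on the block, $A$ or $A^c$, that contains the current point. Set

$$T=\beta\pi+(1-\beta)S,\qquad\beta=\frac{\nu(A)-\mu(A)}{\pi(A)-\mu(A)}\in(0,1).$$

This teacher is reversible and Doeblin. The laws $\mu T$ and $\nu$ have the same block masses and the same conditional laws on the blocks, so $\mu T=\nu$. By hypothesis, $\mu_n\equiv\mu$ is not a run on $[\mu,\pi]$. Hence $\rho(a)=\pi(a)>0$.

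Lemma A.1 now gives $a\ge c(1-z)$. Both $a/c-(1-z)$ and $\log r-(1-z)$ are nonnegative and have $\mu$-integral at most $\chi^2(\mu\|\nu)$. The triangle inequality finishes the proof. ∎

### A.4 Proof of Theorem 5.2

We construct Langevin diffusions that converge, in a latent coordinate, to the Ornstein–Uhlenbeck process, while the map to the observed coordinate becomes non-injective. A perturbation can then decay in the latent coordinate while its visible part grows. The convergence argument is one-dimensional homogenization (Bensoussan et al., 1978), which we carry out directly.

We give the proof for $d=1$. For larger $d$, take the product of $d$ copies of the target and perturb only the first coordinate. The spectral gap and LSI tensorize, and the remaining steps are unchanged.

Let $\gamma$ be the standard Gaussian law and $\varphi$ its density. Let $O_t$ be the Ornstein–Uhlenbeck semigroup. Inner products and norms are those of $L^2(\gamma)$.

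**An expanding perturbation.** Define

$$\Gamma(s)=\operatorname{sign}(s)\min\{1,(|s|-1)_+\},\qquad v(s)=\operatorname{sign}(s)\mathbf 1_{\{|s|<1\}}.$$

Since $\Gamma$ vanishes on $[-1,1]$, we have $\Gamma_\#(v\gamma)=0$. Put $K=1+\min(t,1)$ and

$$u=(K-1)\sum_{k\ge0}K^{-k-1}O_{kt}v.$$

Then $|u|\le1$, $\gamma(u)=0$ and $O_tu=Ku-(K-1)v$. For $|\theta|\le2$, let $\bar\mu^\theta=\Gamma_\#((1+\theta u/2)\gamma)$, a probability measure on $[-1,1]$. For $|\theta|\le1$,

$$\Gamma_\#\big((1+\theta O_tu/2)\gamma\big)=\bar\mu^{K\theta}.\tag{8}$$

We next show that this perturbation changes the mean. For $\tau>0$, let $p_\tau$ be the standard bivariate normal density with correlation $\varrho=e^{-\tau}$. Then

$$\langle\Gamma,O_\tau v\rangle=2\int_0^1\!\!\int_1^\infty\Gamma(s')\,\big[p_\tau(s,s')-p_\tau(s,-s')\big]\,ds'\,ds.$$

The bracket is a positive absolute constant times

$$(1-\varrho^2)^{-1/2}\exp\Big(-\frac{s^2+s'^2}{2(1-\varrho^2)}\Big)\sinh\frac{\varrho ss'}{1-\varrho^2}.$$

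The inner product is therefore nonnegative, and it is zero at $\tau=0$. Restricting to $s'\le2$ and using $\sinh x\ge x$ shows that it is at least $c_0e^{-\tau}$ for $\tau\ge1$, with $c_0>0$ absolute.

If $t\ge1$, keep only the term $k=1$ in $u$, whose weight is $1/4$. If $t<1$, keep the terms with $1\le kt\le3$. There are at least $1/t$ of them, each of weight at least $te^{-4}$. In both cases,

$$\langle\Gamma,u\rangle\ge c_0e^{-7}e^{-t}.\tag{9}$$

In particular, the affine map $\theta\mapsto\bar\mu^\theta$ is injective.

**The targets.** For each integer $m\ge3$, choose a smooth, positive, even, 1-periodic function $\psi_m$ that equals $1$ near the integers and satisfies

$$\int_0^1\psi_m^2=1,\qquad\int_0^1\psi_m\le1/m.$$

To obtain it, start from such a function with values in $(0,1]$ and very small integral, and add a narrow bump at $1/2$ whose height fixes the second moment. Define $G_m(0)=0$ and

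$$G_m'(s)=\begin{cases}\psi_m(m^2s),&|s|\le1\text{ or }2\le|s|\le m,\\1,&\text{otherwise.}\end{cases}$$

Then $G_m$ is a smooth odd diffeomorphism of $\mathbb R$, $|G_m(s)|\le|s|+1$, and $G_m\to\Gamma$ pointwise. Let $\pi_m=(G_m)_\#\gamma$. Up to a constant, its potential satisfies $U_m(G_m(s))=s^2/2+\log G_m'(s)$. Thus $U_m$ is smooth and $U_m''=1$ outside a compact set.

Put $w_m=(G_m')^2$ and $Q_m(s)=\int_0^s(w_m-1)$. By construction, $|Q_m|\le m^{-2}$ and $Q_m=0$ outside $[-m,m]$.

**Convergence of the dynamics.** In the coordinate $s=G_m^{-1}(x)$, the Langevin diffusion for $\pi_m$ has Dirichlet form $\int(g')^2w_m^{-1}\,d\gamma$. Let $O_t^m$ be its semigroup, and let $R_m$ be the inverse of its negative generator on mean-zero functions. Let $R$ be the corresponding Ornstein–Uhlenbeck operator, so that $\|R\|=1$. For mean-zero $f$, put $V(s)=\int_{-\infty}^sf\,d\gamma$. Integration by parts and pointwise maximization over $g'$ give

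$$\langle f,R_mf\rangle=\sup_g\Big\{2\langle f,g\rangle-\int\frac{(g')^2}{w_m}\,d\gamma\Big\}=\int\frac{w_mV^2}{\varphi}\,ds.$$

The same formula with $w_m=1$ shows $\int V^2/\varphi\,ds=\langle f,Rf\rangle\le\|f\|^2$. A second integration by parts and Cauchy–Schwarz yield

$$|\langle f,(R_m-R)f\rangle|=\Big|\int Q_m\Big(2Vf+\frac{sV^2}{\varphi}\Big)ds\Big|\le\frac{m+2}{m^2}\|f\|^2.$$

The operators are self-adjoint, so $\|R_m-R\|\to0$ and $\|R_m\|\le2$. In particular, the spectral gap is at least $1/2$. On mean-zero functions, $O_t^m=\Psi(R_m)$, where $\Psi(x)=e^{-t/x}$ and $\Psi(0)=0$. This function is continuous on $[0,2]$, so polynomial approximation gives $\|O_t^m-O_t\|\to0$.

**A uniform log-Sobolev constant.** Bobkov & Götze (1999) show that, for a symmetric positive density $p$ on $\mathbb R$ with upper tail $\bar F$, the inverse of the best LSI constant is at most an absolute constant times

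$$\sup_{x>0}\ \bar F(x)\log\frac1{\bar F(x)}\int_0^x\frac{dy}{p(y)}.$$

For $\pi_m$ at $x=G_m(s)$, the tail is the Gaussian tail at $s$. The factor before the integral is therefore at most $C(1+s)\varphi(s)$. Integrating by parts with $Q_m$, the integral is

$$\int_0^s\frac{w_m}\varphi\le\int_0^s\frac1\varphi+\frac2{m^2\varphi(\min(s,m))}.$$

The first term gives the finite Gaussian value of the supremum. The second contributes at most $2C(1+m)/m^2$, because $(1+s)\varphi(s)$ decreases for $s\ge1$. The LSI constants of the $\pi_m$ are thus bounded below by an absolute constant.

**Convergence of students and teachers.** For $|\theta|\le2$, set $\mu_m^\theta=(G_m)_\#((1+\theta u/2)\gamma)$. For $|\theta|\le1$, this is a family of the form in the theorem, with perturbation $u\circ G_m^{-1}$. By reversibility, the exact Langevin teacher maps $\mu_m^\theta$ to $(G_m)_\#((1+\theta O_t^mu/2)\gamma)$.

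For fixed $m$, the drift is globally Lipschitz. The Euler scheme started from $\pi_m$ therefore converges to the diffusion in every $L^p$ (Kloeden & Platen, 1992). Since $\mu_m^\theta\le2\pi_m$, there is $J_m$ such that, for all $J\ge J_m$ and $|\theta|\le1$, the ULA and exact teacher laws differ by at most $1/m$ in $W_m$. Let $T_m$ denote any of these ULA kernels or the exact kernel.

The latent densities above are bounded by $2$ and converge in $L^2(\gamma)$. Together with $G_m\to\Gamma$, the bound $|G_m(s)|\le|s|+1$ and (8), this shows that

$$\mu_m^{\theta_m'}\to\bar\mu^{\theta'},\qquad\mu_m^{\theta_m}T_m\to\bar\mu^{K\theta}\qquad\text{in every }W_p,\tag{10}$$

whenever $\theta_m'\to\theta'$ in $[-2,2]$ and $\theta_m\to\theta$ in $[-1,1]$.

**The distillation map.** By Assumption 5.1(2), the function $\theta'\mapsto D(\bar\mu^{\theta'},\bar\mu^{K\theta})$ is convex and nonnegative on $[-2,2]$ and vanishes only at $K\theta$. Its unique minimizer on $[-1,1]$ is therefore $\operatorname{clip}(K\theta)$, the point of that interval nearest to $K\theta$.

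Put $\epsilon=\delta(K-1)/2$. For all large $m$, uniformly in $|\theta|\le1$ and in the choice of $T_m$, every minimizer of $D(\mu_m^{\theta'},\mu_m^\theta T_m)$ over $|\theta'|\le1$ lies within $\epsilon$ of $\operatorname{clip}(K\theta)$. Otherwise, passing to a convergent subsequence and using (10) and Assumption 5.1(1) would produce a second minimizer of the limiting problem.

For such $m$, a run with $|\theta_n|\ge\delta$ satisfies

$$|\theta_{n+1}|\ge\min\{1,K|\theta_n|\}-\epsilon\ge\min\{1-\epsilon,\ |\theta_n|+\epsilon\}.$$

Hence $|\theta_n|\ge1-\delta$ for all large $n$. The error in the mean is $|\theta_n\langle G_m,u\rangle|/2$, and $\langle G_m,u\rangle\to\langle\Gamma,u\rangle$. Item 1 follows from (9) for large $m$.

The error in the mean after one teacher call converges uniformly to $|\theta\langle\Gamma,O_tu\rangle|/2\le e^{-t}/2$. This proves item 2 for large $m$.

Finally, the same subsequence argument shows that, for large $m$ and all $\delta\le|\theta|\le1$,

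$$D(\mu_m^{K\theta},\mu_m^\theta T_m)<D(\mu_m^\theta,\mu_m^\theta T_m).$$

Indeed, the left side tends to zero and the right side has a positive limit. If $D$ is convex throughout, every point on the side of $\theta$ opposite to $K\theta$ has a larger loss than $\theta$. This is item 3. Fixing one sufficiently large $m$ completes the proof. ∎

### A.5 Proof of Theorem 5.3

For finite signed measures, write $\langle\alpha,\alpha'\rangle_k=\iint k(x-y)\,\alpha(dx)\,\alpha'(dy)$. Let $T_h$ be one ULA step. Choose a smooth compactly supported probability density $p$ that vanishes near the origin. Put $\rho(x)=R^{-d}p(x/R)$ and $\eta=\rho-\pi$. Then $\|\rho-\pi\|_{\mathrm{TV}}\to1$ as $R\to\infty$. Define

$$A(h)=\langle\eta,\rho T_h-\rho\rangle_k,\qquad B(h)=\langle\eta,\pi T_h-\pi\rangle_k.$$

**The drift at $\rho$.** The function $g=k*\eta$ is smooth with bounded derivatives. Taylor expansion and integration by parts give $A(h)=hA_R+o(h)$, where

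$$A_R=\int g\,\big[\nabla\cdot(x\rho)+\Delta\rho\big]\,dx.$$

Let $q_R=\nabla\cdot(yp)+R^{-2}\Delta p$. A change of variables gives

$$R^dA_R=\iint k(x)\,p(y-x/R)\,q_R(y)\,dx\,dy-\int(k*\pi)(x)\,q_R(x/R)\,dx.$$

For $R\ge1$, the functions $q_R$ are uniformly bounded and vanish on a common neighborhood of the origin. By dominated convergence, the second integral tends to zero and

$$R^dA_R\to\Big(\int k\Big)\int p\,\nabla\cdot(yp)\,dy=\frac d2\Big(\int k\Big)\int p^2>0.$$

**The drift at $\pi$.** We have $\pi T_h=\mathcal N(0,(1+h^2)I_d)$. The Fourier transform $\widehat k$ is continuous, nonnegative and positive at zero. For $0<h\le1$ it follows that

$$\langle\pi,\pi-\pi T_h\rangle_k=C_d\int\widehat k(\xi)\,e^{-|\xi|^2}\big(1-e^{-h^2|\xi|^2/2}\big)\,d\xi\ge c_kh^2,$$

with $C_d,c_k>0$. On the other hand,

$$|\langle\rho,\pi T_h-\pi\rangle_k|\le\|k\|_1\|\rho\|_\infty\|\pi T_h-\pi\|_1\le CR^{-d}h^2.$$

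Thus $B(h)>0$ on $(0,1]$ once $R$ is large.

**The iteration.** Fix $R$ so large that $A_R>0$, $B>0$ and $\|\rho-\pi\|_{\mathrm{TV}}\ge1-\delta$. Choose $\bar h\le1$ with $A(h)\ge hA_R/2$ on $(0,\bar h]$. In particular $\langle\eta,\eta\rangle_k>0$. Write $\mu_n=\pi+\theta_n\eta$. Minimizing the quadratic loss over $[0,1]$ gives

$$\theta_{n+1}=\min\Big\{1,\ \theta_n+\frac{\theta_nA(h_n)+(1-\theta_n)B(h_n)}{\langle\eta,\eta\rangle_k}\Big\}.$$

Hence $\theta_1>0$, and $\theta_{n+1}\ge\min\{1,(1+c'h_n)\theta_n\}$ for a constant $c'>0$. Since $\sum_nh_n=\infty$, the sequence reaches $1$ and stays there. ∎

### A.6 Proofs of Proposition 6.2 and Theorem 6.3

**Langevin contraction.** Let $u\le M$ be a density with respect to $\pi$ that is bounded away from zero. Put $\Lambda(\alpha)=\log\pi(u^\alpha)$ for $0\le\alpha\le1$. Since $\pi(u^\alpha)\ge M^{\alpha-1}$, the tilted density $u^\alpha/\pi(u^\alpha)$ is at most $M$. The second derivative $\Lambda''(\alpha)$ is the variance of $\log u$ under this tilt, so it is at most $M\,\mathrm{Var}_\pi(\log u)$. As $\Lambda(0)=\Lambda(1)=0$, Taylor's formula gives

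$$-\pi(\log u)=-\Lambda'(0)\le\frac M2\,\mathrm{Var}_\pi(\log u).$$

The density $u_s=P_su$ obeys the same bounds as $u$. Hence $H(s)=-\pi(\log u_s)$ satisfies

$$H'(s)=-\pi(|\nabla\log u_s|^2)\le-\frac{2\lambda}M\,H(s).$$

This proves item 1 for densities bounded away from zero. In general, apply the result to $(1-\epsilon)\mu+\epsilon\pi$, use convexity of KL on the right of (2), and let $\epsilon\to0$ using lower semicontinuity on the left.

**Contraction from an $L^2$ bound.** Let $u=d\mu/d\pi$, so that $\mu T$ has density $T^*u$. The function $-\log x-x^2/(2M^2)$ is convex on $(0,M]$. Jensen's inequality gives

$$\mathrm{KL}(\pi\|\mu)-\mathrm{KL}(\pi\|\mu T)\ge\frac{\pi(u^2)-\pi((T^*u)^2)}{2M^2}\ge\frac{1-\varrho^2}{2M^2}\mathrm{Var}_\pi(u).$$

Also $\mathrm{KL}(\pi\|\mu)=\pi(u-1-\log u)\le\pi((u-1)^2/u)\le M\,\mathrm{Var}_\pi(u)$. This proves item 2. ∎

**One fitting step.** We may assume $\mathcal E<\infty$. Let $\mu$ be the fit to a teacher law $\nu$ with $\mathrm{KL}(\pi\|\nu)<\infty$, and let $\rho\in\mathcal M$. We identify laws with their densities and show that

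$$\mathrm{KL}(\pi\|\mu)\le\mathrm{KL}(\pi\|\nu)+\mathcal E.\tag{11}$$

For any positive densities with $\mathrm{KL}(\pi\|\nu)$ and $\mathrm{KL}(\pi\|\rho)$ finite, Jensen's inequality gives

$$\mathrm{KL}(\pi\|\mu)-\mathrm{KL}(\pi\|\nu)-\mathrm{KL}(\pi\|\rho)=\int\pi\log\frac{\rho\nu}{\pi\mu}\le\log\int\frac{\rho\nu}\mu.\tag{12}$$

For likelihood fitting, optimality gives $\int s^{-1}\log(1-s+s\rho/\mu)\,d\nu\le0$ for $0<s\le1/2$. The integrands are at least $-2\log2$. Fatou's lemma as $s\to0$ gives $\int\rho\nu/\mu\le1$, and (12) yields (11). This is the four-point argument of Csiszár & Tusnády (1984).

For Jensen–Shannon fitting, $f'(\mu/\nu)$ is a positive multiple of $\log2-\log(1+r)$. Along $[\mu,\rho]$, the difference quotients of the convex integrand decrease to its derivative and have an integrable upper bound. Optimality and monotone convergence give

$$\rho(\log(1+r))\le\mu(\log(1+r))\le\log2.$$

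If $\pi\le C\rho$, then $\pi(\log(1+r))\le C\log2$. Since $\log(1+r)\ge\log2+\frac12\log r$, we obtain $\pi(\log r)\le(C-1)\log4$. This again yields (11).

Iterating (11) and (2) proves item 1 of Theorem 6.3.

**Convergence without a rate.** Here $\mathcal E=0$. Let $p(x,y)$ be the transition density. Let $\mu^y(dx)\propto p(x,y)\,\mu(dx)$ be the law of the starting point given the end point $y$. The chain rule gives

$$\mathrm{KL}(\pi\|\mu_n)=\mathrm{KL}(\pi\|\mu_nT)+\int\mathrm{KL}(\pi^y\|\mu_n^y)\,\pi(dy).$$

By (11), the integrals are summable over $n$. We can therefore fix $y$ with $\mathrm{KL}(\pi^y\|\mu_n^y)\to0$, so that $\mu_n^y\to\pi^y$ in total variation. On any ball $B$, the function $p(\cdot,y)$ is bounded above and away from zero. Dividing by it and normalizing shows that $\mu_n(\cdot\mid B)\to\pi(\cdot\mid B)$ in total variation. By tightness, the mass outside $B$ is uniformly small when $B$ is large. This proves item 2. ∎

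### A.7 Proof of Theorem 6.4

Consider one round, and write $w,g,w^+$ for $w^n,g^n,w^{n+1}$. Since $\sum_iw_ig_i=1$, all the numbers $1/w_i-\eta g_i$ are positive. The sum of the updated weights is at least one at $\ell=0$ and decreases to zero as $\ell\to\infty$. The update is therefore well defined.

For a positive probability vector $v$, let $B(v,w)=\sum_i[v_i/w_i-1-\log(v_i/w_i)]\ge0$. Direct substitution gives

$$B(v,w)-B(v,w^+)=\eta\langle v,g\rangle+\Phi(\ell),\qquad\Phi(x)=-x+\sum_i\log(1-\eta w_ig_i+xw_i).$$

The function $\Phi$ is concave, and $\Phi'(\ell)=-1+\sum_iw_i^+=0$. Hence

$$\Phi(\ell)\ge\Phi(0)\ge\sum_iw_ig_i\log(1-\eta)\ge-\eta-\eta^2.$$

Summing over rounds gives

$$\frac1N\sum_{n<N}\big(\langle v,g^n\rangle-1\big)\le\frac{B(v,w^0)}{\eta N}+\eta.\tag{13}$$

Fix $w^*$ with $\mathrm{KL}(\pi\|\mu_{w^*})<\infty$; if there is none, the theorem is trivial. Take $v=(1-1/N)w^*+w^0/N$. Then

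$$B(v,w^0)\le m\log N,\qquad\mathrm{KL}(\pi\|\mu_v)\le\mathrm{KL}(\pi\|\mu_{w^*})+2/N.$$

Write $\mu_n=\mu_{w^n}$. Its weights are positive, so $\mathrm{KL}(\pi\|\mu_n)<\infty$. The inequality $x-1\ge\log x$, together with (12) and Assumption 6.1, gives

$$\mathbb E\big[\langle v,g^n\rangle\mid w^n\big]-1=\int\frac{\mu_v\cdot(\mu_nT)}{\mu_n}-1\ge\beta\,\mathrm{KL}(\pi\|\mu_n)-\mathrm{KL}(\pi\|\mu_v).$$

Take expectations in (13) and use convexity of KL. With the stated $\eta$, this gives

$$\beta\,\mathbb E\,\mathrm{KL}(\pi\|\widehat\mu)\le\mathrm{KL}(\pi\|\mu_{w^*})+\frac2N+2\eta.$$

The condition on $N$ implies $2/N\le\eta$. Taking the infimum over $w^*$ completes the proof. ∎
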